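# Approximate sparse regression with a known hidden Z-matrix by a single weighted ℓ₁-problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns sparse least-squares estimation in which the $n\times n$ Gram or covariance matrix $Q$ is a known, symmetric positive definite hidden Z-matrix. For every $\varepsilon\in(0,1/2]$, we construct from $Q$, in polynomial time, a dictionary of $\widetilde O(n^2)$ vectors. Every $k$-sparse vector of unit $Q$-norm lies within distance $\varepsilon$ of a combination of these vectors whose weighted $\ell_1$-cost is $\widetilde O(\sqrt k/\varepsilon)$. Here $\widetilde O$ hides powers of $\log(n\kappa/\varepsilon)$, and $\kappa$ is the condition number of a hidden Z-factorization of $Q$. The order $\sqrt k$ is optimal. Consequently, one weighted $\ell_1$-problem with $\widetilde O(k/\varepsilon^4)$ Gaussian samples attains the risk of the best $k$-sparse predictor up to $\varepsilon$ times the variance of the response. No restricted eigenvalue condition and no assumption on the support are needed, but the computed predictor need not be sparse. In contrast, under the Unique Games Conjecture, the $\ell_0$-penalized problem on the same class is NP-hard to approximate within any constant factor.

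**Keywords** Sparse optimization · Hidden Z-matrices · Weighted $\ell_1$-regularization · Ill-conditioned designs

**Mathematics Subject Classification** 90C20 · 90C33 · 62J07 · 68Q32

## 1 Introduction

Hidden Z-matrices originate in Mangasarian's work [19] on complementarity problems that can be solved as linear programs. Pang and Chandrasekaran [22] connected them with pivoting methods that stop after linearly many steps. Gómez, He and Pang [8] brought this theory to sparse estimation. They proved that if the Hessian of a quadratic loss is a positive definite hidden Z-matrix, then for suitable weights the nonnegative weighted $\ell_1$-path can be traced in at most $2n$ pivots.

The $\ell_1$-function is only a surrogate for the number $\|x\|_0$ of nonzero components, and a short path need not contain a good estimate. The covariance matrix of a random walk is hidden Z. Yet on this design the Lasso needs $\Omega(\sqrt n)$ samples to recover certain 2-sparse vectors [12], whereas exhaustive search needs $O(\log n)$. On ill-conditioned designs, folded concave and other separable penalties can also have poor local minimizers [25]. It is therefore natural to ask whether the hidden Z-property permits efficient prediction from about as few samples as the $\ell_0$-estimator uses.

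The goal of this paper is to show that it does, on the entire class, at any fixed relative accuracy and up to logarithmic factors. The $\ell_1$-penalty is applied to new features computed from the matrix. The main result is Theorem 6, which constructs these features. Theorems 11 and 12 give its statistical consequences. The standard sample bound for the Lasso is linear in the condition number of the design. Ours is linear in the sparsity and polylogarithmic in the condition number of the hidden Z-factorization. To our knowledge, no guarantee of this type was available for this class; see Sect. 5.1.

The results have three limitations. The matrix must be known. The estimator is in general dense in the original variables. Finally, the error is measured relative to the size of the signal, so we obtain neither exact recovery nor the fast rate of best subset selection at high signal-to-noise ratios.

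## 2 Problem formulations

Let $n\ge2$ and $[n]\triangleq\{1,\dots,n\}$. The vector of ones is $\mathbf 1$, and the coordinate vectors are $e^j$. The symbol $\|\cdot\|$ without a subscript denotes the Euclidean or spectral norm. The letter $C$ denotes absolute constants.

A *Z-matrix* has nonpositive off-diagonal entries. By an *M-matrix* we mean a nonsingular Z-matrix with a nonnegative inverse, and a symmetric M-matrix is a *Stieltjes matrix*. A symmetric positive definite matrix $Q$ is *hidden Z* if
$$QX=Y\quad\text{for some M-matrices } X \text{ and } Y. \tag{1}$$
For such $Q$ this agrees with Mangasarian's definition; see [21] and [4, Sect. 3.11]. The factors need not be symmetric, and they need not commute. We let $\kappa(Q)$ be the infimum of $\max\{\|X\|\|X^{-1}\|,\ \|Y\|\|Y^{-1}\|\}$ over all factorizations (1).

Write $\|x\|_Q^2\triangleq x^\top Qx$. For a matrix $\Phi$ with nonzero columns $\phi^1,\dots,\phi^J\in\mathbb R^n$, define
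$$\operatorname{cost}(c)\triangleq\sum_{a=1}^J\|\phi^a\|_Q\,|c_a|,\qquad c\in\mathbb R^J .$$
The next definition is an approximate version of the $\ell_1$-representations of [13], required here for all sparsity levels at once.

**Definition 1** The matrix $\Phi$ is an *$(\varepsilon,\Lambda)$-dictionary* for $Q$ if for every $x\in\mathbb R^n$ there is a vector $c$ such that
$$\|x-\Phi c\|_Q\le\varepsilon\|x\|_Q\qquad\text{and}\qquad \operatorname{cost}(c)\le\Lambda\sqrt{\|x\|_0}\;\|x\|_Q .$$

The square root cannot be improved. Take $Q=I$ and $\varepsilon\le1/2$, and let $x$ have $k$ random entries $\pm1$ and zeros elsewhere. Some choice of the signs satisfies $|x^\top\phi^a|\le\sqrt{2\ln 2J}\,\|\phi^a\|$ for all $a$. Since $x^\top\Phi c\ge k/2$, it follows that $\operatorname{cost}(c)\ge\sqrt k\,\|x\|/\sqrt{8\ln 2J}$.

### 2.1 Some source problems

**Smooth signals and portfolios.** The pairwise separation losses of [8] have Stieltjes Hessians when they are quadratic, and for these one takes $X=I$. More generally, let $Q$ be strictly quasi-diagonally dominant, as in the portfolio model of [8]. Write $Q=Q_-+Q_+$, where $Q_+$ collects the positive off-diagonal entries. Then $Q_--Q_+$ is Stieltjes, and (1) holds with
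$$X=I-Q_-^{-1}Q_+,\qquad Y=Q_--Q_+Q_-^{-1}Q_+ .$$
Here $\kappa(Q)$ is polynomial in the condition number of $Q_--Q_+$.

**Markov random fields.** Exchanging $X$ and $Y$ shows that the class is closed under inversion. It thus contains the covariance matrices of all attractive and all walk-summable Gaussian fields [11], on arbitrary graphs.

**Separable models.** If $X_0$ and $Y_0$ are Stieltjes, then $Q=X_0^{-1}\otimes Y_0$ satisfies (1) with $X=X_0\otimes I$ and $Y=I\otimes Y_0$. In general neither this matrix nor its inverse is quasi-diagonally dominant.

**Stationary fields.** Consider a stationary field on a discrete torus with spectral density
$$\frac{a_0+\sum_{g\neq0} a_g(1-\cos g^\top\xi)}{b_0+\sum_{g\neq0} b_g(1-\cos g^\top\xi)},\qquad a_0,b_0>0,\quad a_g,b_g\ge0 .$$
Its covariance is a quotient of two commuting Stieltjes matrices. The density may have many near-zeros and many near-poles.

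## 3 Inapproximability of the ℓ₀-problem

The penalized problem
$$\underset{x\in\mathbb R^n}{\textbf{minimize}}\quad \|x-a\|_Q^2+\gamma\|x\|_0 \tag{2}$$
is polynomially solvable when $Q$ is Stieltjes [10]. We first show that this is unlikely to extend, even approximately, to hidden Z-matrices.

A unique game is a graph together with a permutation of a label set $[r]$ for each edge. A labeling of the vertices satisfies an edge if the permutation maps the label of one end to that of the other. We use the Unique Games Conjecture [16] in its standard form for regular graphs. It states that for every $\eta>0$ there is an $r$ for which it is NP-hard to distinguish games in which a fraction $1-\eta$ of the edges can be satisfied from those in which at most a fraction $\eta$ can. A proof of the conjecture has been announced in [20].

**Proposition 2** *Assume the Unique Games Conjecture. For every $\rho\ge1$, it is NP-hard to approximate (2) within the factor $\rho$ for symmetric positive definite hidden Z-matrices $Q$, even if $\kappa(Q)$ is bounded in terms of $\rho$.*

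*Proof* Take a game on $n_0$ vertices, with one variable $x_{vi}$ for each vertex $v$ and label $i$. Let $P$ be the normalized adjacency matrix of the graph that joins corresponding labels of adjacent vertices. Let $\Pi$ be the orthogonal projection that averages over the labels of each vertex. These two matrices commute. With $t=r/\eta$, put
$$Y=(1+\eta)I-P,\qquad X=I-\tfrac{t}{1+t}\Pi,\qquad Q=YX^{-1}=Y(I+t\Pi).$$
Both $X$ and $Y$ are Stieltjes, with condition numbers bounded in terms of $\eta$ and $r$. Let $a=\mathbf 1/r$ and $\gamma=\eta$. Then
$$\|x-a\|_Q^2=x^\top(I-P)x+\eta\|x-a\|^2+t\,\|\Pi x-a\|_Y^2 .$$
The first term is $n_0/2$ times the average, over the edges, of the squared distance between the two blocks of $x$ matched by the permutation. The last term is at least $\sum_v(\sum_ix_{vi}-1)^2$.

If a labeling satisfies a fraction $1-\eta$ of the edges, its indicator vector has $\Pi x=a$ and objective value at most $3\eta n_0$.

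Conversely, suppose that $x$ has value at most $3\rho\eta n_0$, with $\eta$ small in terms of $\rho$. Put $\ell=24\rho$. Call $v$ *good* if its block has at most $\ell$ nonzero entries and sum at least $1/2$. Each requirement fails for at most $n_0/8$ vertices, so at least half of the edges join good vertices. A good block has an entry of size at least $1/(2\ell)$. Hence an edge between good vertices whose supports contain no corresponding labels has squared distance at least $1/(4\ell^2)$. Such edges form a fraction at most $24\rho\eta\ell^2\le1/4$. Choosing labels at random from the supports therefore satisfies, in expectation, a fraction at least $1/(4\ell^2)>\eta$ of the edges. □

## 4 Hidden Z-matrices and Markov generators

Definition 1 is unaffected when $Q$ is multiplied by a positive scalar. We may therefore assume that
$$\|X\|,\ \|Y\|\le1,\qquad \|X^{-1}\|,\ \|Y^{-1}\|\le\kappa, \tag{3}$$
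and we put $\omega\triangleq n\kappa^2$. Define
$$p\triangleq X^{-\top}\mathbf 1,\qquad u\triangleq Y^{-\top}\mathbf 1,\qquad d\triangleq X^{-1}u,\qquad m_i\triangleq p_iu_i ,$$
$$A\triangleq\operatorname{Diag}(u)^{-1}X\operatorname{Diag}(d),\quad B\triangleq\operatorname{Diag}(p)^{-1}Y\operatorname{Diag}(d),\quad T\triangleq\operatorname{Diag}(p)^{-1}Q\operatorname{Diag}(u).$$

In Sects. 4–6 we regard $m$ as a measure on $[n]$. Thus $\langle f,g\rangle\triangleq\sum_im_if_ig_i$, a star denotes the adjoint for this inner product, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the $L^r(m)$-norms and their operator norms. The unit point mass at $j$ is $\hat e^j\triangleq e^j/m_j$, and we set $e^0=\hat e^0=0$.

A *generator* is a Z-matrix $F$ with $F\mathbf 1\ge0$ and $F^*\mathbf 1\ge0$. By diagonal dominance, a generator satisfies $\langle Ff,f\rangle\ge0$ and $\|F\|_2\le2\max_iF_{ii}$. Moreover, $(I+F)^{-1}$ and its adjoint are nonnegative contractions in $L^1$ and in $L^\infty$.

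**Proposition 3** *The following statements hold.*

*(a) $m\ge\mathbf 1$ and $\sum_im_i\le\omega$.*

*(b) $A$ and $B$ are generators with diagonal entries at most $\omega$, and $\langle Bf,f\rangle\ge\frac12\|f\|_2^2$ for all $f$.*

*(c) $T=T^*$ has its spectrum in $[1/\omega,\omega]$, and $TA=B$. If $x=\operatorname{Diag}(u)f$, then $\|x\|_Q^2=\langle f,Tf\rangle\triangleq\|f\|_T^2$.*

*Proof* The inverses of $X$ and $Y$ are nonnegative, and their diagonal entries are at least $1$. Thus $p,u,d\ge\mathbf 1$. By (3), $\|p\|,\|u\|\le\sqrt n\kappa$ and $\|d\|\le\omega$. This proves (a).

The symmetry of $Q$ gives $Q=X^{-\top}Y^\top$, so $Yd=Qu=p$. Hence $A\mathbf 1=B\mathbf 1=\mathbf 1$ and $A^\top m=B^\top m=d$. The symmetric Z-matrix $\operatorname{Diag}(m)B+B^\top\operatorname{Diag}(m)$ therefore has row sums at least $m$, and (b) follows.

Finally, $T$ is similar to $DQD$ with $D=\operatorname{Diag}(\sqrt{u_i/p_i})$, and the spectrum of $Q$ lies in $[1/\kappa,\kappa]$. This bounds the spectrum of $T$. The identities in (c) follow by substitution. □

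**Remark 4** A suitable factorization can be computed from $Q$. Scale $Q$ to have unit trace, and solve the linear program of minimizing $\operatorname{tr}X$ subject to $X$ and $QX$ being Z-matrices, $X\mathbf 1\ge\mathbf 1$ and $QX\mathbf 1\ge\mathbf 1$.

To bound its value, let $(X_0,Y_0)$ satisfy (1) with condition numbers at most $\kappa_0$ and $\|X_0\|=1$. Let $d$ be the vector defined above for the pair $(X_0,Y_0/\|Y_0\|)$. Since $\|Y_0\|\ge1/(n\kappa_0)$, the matrix $n\kappa_0X_0\operatorname{Diag}(d)$ is feasible, and its trace is at most $(n\kappa_0)^3$. Every feasible $X$ satisfies $\|QX\|\le\|X\|\le2\operatorname{tr}X$ and $\|X^{-1}\|,\|(QX)^{-1}\|\le\sqrt n$. After scaling by rational numbers, we obtain (3) with $\kappa\le(n\kappa(Q))^{C}$.

For $\lambda>0$ and $s>0$, define
$$N\triangleq B+\lambda A,\qquad R\triangleq T(T+\lambda I)^{-1},\qquad K_s\triangleq(I+sN)^{-1}.$$
We write $R_\lambda$ for $R$ when $\lambda$ varies. The matrix $N=(T+\lambda I)A$ is a generator, $R$ is self-adjoint with spectrum in $(0,1)$, and
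$$RN=B. \tag{4}$$

If $\langle Ff,f\rangle\ge0$ for all $f$ in some inner product, then $K=(I+F)^{-1}$ satisfies $\langle Kf,(I-K)f\rangle\ge0$. In the corresponding norm this means that
$$\|Kf\|^2\le\langle Kf,f\rangle,\qquad \|(I-K)f\|^2\le\langle(I-K)f,f\rangle . \tag{5}$$
In particular, $K$ and $I-K$ are contractions. The same holds for the adjoint of $K$. This applies to $K_s$ in $L^2(m)$. By (4), it also applies to $K_s$ in the inner product $\langle f,g\rangle_R\triangleq\langle f,Rg\rangle$. In that inner product the adjoint of $K_s$ is $K_s^\dagger\triangleq R^{-1}K_s^*R$.

The next proof is the Calderón–Zygmund argument [2], with the decomposition supplied by an obstacle problem of the kind that defines the divisible sandpile [18]. Related $L^r$-bounds for translation-invariant operators appear in [1].

**Proposition 5** $\|R\|_\infty=\|R\|_1\le1+4\ln\omega$.

*Proof* Fix $i\in[n]$ and $t>0$. Since $N$ is an M-matrix, the linear complementarity problem
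$$0\le v\ \perp\ t\mathbf 1-\hat e^i+Nv\ge0$$
has a solution. Put $g=\hat e^i-Nv\le t\mathbf 1$. On the support $V$ of $v$ we have $g=t$. Off $V$ we have $Nv\le0$, and so $g\ge0$. Thus $\|g\|_1=1-\langle N^*\mathbf 1,v\rangle\le1$. It follows that $m(V)\le1/t$ and $\|g\|_2^2\le t$.

By (4), $R\hat e^i=Rg+Bv$. Off $V$, both $Av$ and $Bv$ are nonpositive, so $|Bv|\le|Nv|\le g\le t$ there. Chebyshev's inequality gives
$$m\{|R\hat e^i|>2t\}\le m(V)+m\{|Rg|>t\}\le2/t .$$
Since $m\ge\mathbf 1$, we also have $\|R\hat e^i\|_\infty\le\|R\hat e^i\|_2\le1$. Therefore
$$\|R\hat e^i\|_1\le\int_0^1\min(\omega,4/t)\,dt\le1+4\ln\omega .$$
The two operator norms agree because $R=R^*$. □

## 5 Constructing the dictionary: a synopsis and related literature

We decompose a sparse vector $f$ according to the spectrum of $T$, and then according to the time scale $s$ of the generator $N$. This produces polylogarithmically many pieces $(K_s^*-K_{2s}^*)Rf$.

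Up to a small error, each piece is a sum of two terms. One is a combination of bounded vectors indexed by pairs of coordinates, and the other is controlled in $L^1$. The size of either term can be prescribed, while the product of the two sizes is $O(k\|f\|_R^2)$. The vectors indexed by pairs all lie in one ellipsoid whose coordinate widths are small. A third decomposition, along the axes of this ellipsoid, lets us balance the two terms and pay only the geometric mean of their sizes. This is the origin of the factor $\sqrt k$.

### 5.1 Related literature

The closest work is that of Kelner, Koehler, Meka and Rohatgi [13], who introduced $\ell_1$-representations and their use in the Lasso. They ask which natural ill-conditioned families admit dictionaries of size $g(k)\operatorname{poly}(n)$ [13, Question 2.2]. They construct such dictionaries for known covariance matrices with few outlying eigenvalues. For arbitrary matrices their size bound is $O(n^{k-1/2})$. Theorem 6 supplies a family of the requested kind, up to logarithmic factors, with a size independent of $k$ and any number of outlying eigenvalues.

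The same authors treat precision matrices supported on a known graph of small treewidth [12] and covariances that can be repaired by rescaling [14]. Their error rates on those classes are faster than ours. The examples of Sect. 2.1, however, can have treewidth of order $n$ and remain ill-conditioned after rescaling. The regression theorem of [11] requires the covariates and the response to be *jointly* walk-summable, which restricts the regression vector. Chandrasekaran, Meka and Stavropoulos [3] allow arbitrary designs but assume a uniformly random support. Our results hold for every support and all coefficients.

## 6 The dictionary algorithm

Let $\Omega$ be the least power of two with $\Omega\ge3\omega$, and let $\mathcal T$ be the set of powers of two in $[1/\Omega,\Omega]$. Put $\chi_t(z)=t/(z+t)$ for $t\in\mathcal T\setminus\{\Omega\}$, together with $\chi_\Omega=1$ and $\chi_{1/(2\Omega)}=0$. For $t\in\mathcal T$, define $\pi_t\triangleq\chi_t-\chi_{t/2}$. Since $0\le\pi_t\le\min(\chi_t,1-\chi_{t/2})$, we have
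$$\sum_{t\in\mathcal T}\pi_t(z)=1,\qquad 0\le\pi_t(z)\le\min\{1,\ t/z,\ 2z/t\}\qquad\text{for } z\in[1/\Omega,\Omega]. \tag{6}$$

---

**Algorithm I: construction of the dictionary**

**Initialization.** Compute a factorization satisfying (3) as in Remark 4. Let $\delta$ be the largest power of $1/4$ with $\sqrt\delta\le\varepsilon/(C_1\lceil\log_2(\Omega/\varepsilon)\rceil^3)$, where $C_1$ is a sufficiently large absolute constant. Let $\mathcal S$ be the set of powers of two in $[\sqrt\delta/(2\Omega^2),\,1/\sqrt\delta]$. Let $\alpha$ be an integer between $\alpha_0$ and $2\alpha_0$, where $\alpha_0=12\log_2(2n)(1+4\ln\omega)/\delta$.

**General step.** For each $\lambda\in\mathcal T$ and $s\in\mathcal S$, do the following.

1. Form $\Delta\triangleq K_s^*-K_{2s}^*$, the matrix $M\triangleq\Delta RK_{\delta s}(I+sN)$, and the *pair vectors*
$$h^{jl}\triangleq\frac{K_s(\hat e^j-\hat e^l)}{\|K_s(\hat e^j-\hat e^l)\|_\infty},\qquad j\ne l\in\{0,1,\dots,n\}.$$
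2. Find a symmetric matrix $\Theta$ such that, for all $i,j,l$,
$$\Theta\succeq I,\qquad \Theta_{ii}\le3,\qquad (Mh^{jl})(Mh^{jl})^\top\preceq\alpha^2\Theta . \tag{7}$$
3. Put $\Gamma\triangleq\Theta\operatorname{Diag}(m)$ and $E_\lambda\triangleq\pi_\lambda(T)R_\lambda^{-1}$. For all $t\in\mathcal T$ and all $i,j,l$, append to $\Phi$ the nonzero vectors among
$$\operatorname{Diag}(u)E_\lambda\pi_t(\Gamma)\hat e^i\qquad\text{and}\qquad\operatorname{Diag}(u)E_\lambda\pi_t(\Gamma)Mh^{jl}.$$

---

**Theorem 6** *Let $Q$ be a symmetric positive definite hidden Z-matrix, let $\varepsilon\in(0,1/2]$, and put $L\triangleq\ln(n\kappa(Q)/\varepsilon)$. Algorithm I is well defined and produces an $(\varepsilon,\Lambda)$-dictionary for $Q$ with $J$ columns, where*
$$J\le Cn^2L^3\qquad\text{and}\qquad\Lambda\le CL^7/\varepsilon .$$
*For rational $Q$ and $\varepsilon$, it runs in polynomial time.*

We have not tried to optimize the powers of $L$. The proof is given in Sect. 6.4. In Sects. 6.1–6.3, $\lambda$ and $s$ are fixed and $K\triangleq K_s$.

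A vector $w$ is *harmonic off* $U\subseteq[n]$ if $(I+sN)w$ vanishes outside $U$. Let $H_Uw$ be the unique vector that agrees with $w$ on $U$ and is harmonic off $U$. Since $I+sN$ is a Z-matrix with row sums at least one, the matrix $H_U$ is nonnegative and satisfies $H_U\mathbf 1\le\mathbf 1$. This is the maximum principle. The rank of $H_U$ is at most $|U|$.

### 6.1 Expansion in pair vectors

Sparsity enters the proof only through the next lemma. It rests on a nonsymmetric form of Foster's network identity [6, 23].

**Lemma 7** *If $f$ is supported on a set $S$ of $k$ indices, then $Kf=\sum c_{jl}h^{jl}$ for some coefficients with $\sum|c_{jl}|\le2k\|Kf\|_\infty$.*

*Proof* The Z-matrix $\operatorname{Diag}(m)(I+sN)$ has positive row and column sums. Let $G$ be its inverse, so that $K\hat e^j=Ge^j$. The maximum principle, applied to this matrix and to its transpose, gives $0\le G_{jl}\le\min(G_{jj},G_{ll})$.

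For $j\ne l\in[n]$, the vector $G(e^j-e^l)$ is therefore nonnegative at $j$, nonpositive at $l$, and harmonic off $\{j,l\}$. Hence
$$\|G(e^j-e^l)\|_\infty\le r_{jl}\triangleq(e^j-e^l)^\top G(e^j-e^l).$$
The same inequality holds when one index is $0$.

The matrix $W\triangleq(G_{SS})^{-1}$ is a Schur complement of $G^{-1}$. It is again a Z-matrix with positive row and column sums. For $j\ne l$ in $S$, let $a_{jl}=-W_{jl}$. Let $a_{j0}$ and $a_{0j}$ be the $j$th row sum and column sum of $W$. With indices running over $S\cup\{0\}$,
$$We^l=\sum_{j\ne l}a_{jl}(e^l-e^j)\quad(l\in S),\qquad W+W^\top=\sum_{j\ne l}a_{jl}(e^j-e^l)(e^j-e^l)^\top .$$
Put $w=Kf$. Since $(\operatorname{Diag}(m)f)_S=Ww_S$, the first identity yields
$$Kf=\sum_{l\in S}\sum_{j\ne l}a_{jl}\,w_l\,G(e^l-e^j).$$
It thus suffices to show that $\sum a_{jl}r_{jl}\le2k$. By the second identity, this sum equals $k+\operatorname{tr}(W^{-1}W^\top)$. Suppose $W^\top z=\mu Wz$ for a nonzero complex vector $z$. Then $\overline{z^{\mathsf H}Wz}=\mu\,z^{\mathsf H}Wz$, and $z^{\mathsf H}Wz\ne0$ because $W+W^\top\succ0$. Thus $|\mu|=1$, and the trace is at most $k$. □

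### 6.2 Existence of the matrix Θ

For a matrix $\mathsf H$, let $\gamma_2(\mathsf H)$ be the least $\gamma$ for which $\mathsf H=\mathsf U\mathsf V$, where the rows of $\mathsf U$ have Euclidean norm at most $1$ and the columns of $\mathsf V$ have norm at most $\gamma$. We use the known dual formula [17]
$$\gamma_2(\mathsf H)=\max_{\rho,\rho'}\big\|\operatorname{Diag}(\rho)^{1/2}\,\mathsf H\operatorname{Diag}(\rho')^{1/2}\big\|_{\rm tr}. \tag{8}$$
Here $\rho$ and $\rho'$ range over probability vectors, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values. We bound the right side by a leave-one-out argument of the type familiar from [7].

**Lemma 8** *The matrix $\mathsf H$ whose columns are the pair vectors satisfies $\gamma_2(\mathsf H)\le3\log_2(2n)$. Moreover, the solution set of (7) contains a ball of radius $1/2$ in the spectral norm.*

*Proof* Each column $h^a$ has $\|h^a\|_\infty=1$ and is harmonic off a set $P_a$ of at most two indices. Fix $\rho$ and $\rho'$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix in (8). Note that $\sum_q\sigma_q^2\le1$.

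Draw columns $a_0,\dots,a_r$ independently from $\rho'$. Put $U=P_{a_1}\cup\dots\cup P_{a_r}$ and $U'=U\cup P_{a_0}$. The vector $h^{a_0}-H_Uh^{a_0}$ vanishes on $U$, is harmonic off $U'$, and is bounded by $2$. Hence, for each $i$,
$$\big|(h^{a_0}-H_Uh^{a_0})_i\big|\le2\vartheta_i,\qquad\text{where }\ \vartheta_i\triangleq\sum_{j\in P_{a_0}\setminus U}(H_{U'})_{ij}\le1 .$$
For each of the $r+1$ draws, consider the set of indices that belong to its pair and to no other. These sets are disjoint, and $U'$ does not depend on the order of the draws. By symmetry, $\mathbb E\,\vartheta_i\le1/(r+1)$.

Consequently, for some $U$, the matrix $H_U\mathsf H$ approximates $\mathsf H$ with mean squared error at most $4/(r+1)$ under $\rho\times\rho'$. Its rank is at most $2r$. The Eckart–Young theorem and the Cauchy–Schwarz inequality give
$$\sum_{q>2r}\sigma_q^2\le\frac4{r+1},\qquad\text{and so}\qquad\sum_{2r<q\le4r}\sigma_q\le3 .$$
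Summing over $r=1,2,4,\dots$ with $2r<n$, and adding $\sigma_1+\sigma_2\le\sqrt2$, proves the first assertion.

For the second, note that $K_{\delta s}(I+sN)=\delta^{-1}(I-(1-\delta)K_{\delta s})$ and $\|\Delta\|_\infty\le2$. Proposition 5 then gives $\|M\|_\infty\le4(1+4\ln\omega)/\delta$. Take an optimal factorization $\mathsf H=\mathsf U\mathsf V$ and put $\Theta_0=M\mathsf U\mathsf U^\top M^\top/\|M\|_\infty^2$. The diagonal entries of $\Theta_0$ are at most $1$, and $(Mh^a)(Mh^a)^\top\preceq\alpha^2\Theta_0$ for every $a$. Every symmetric matrix within distance $1/2$ of $\Theta_0+\frac32I$ therefore satisfies (7). □

### 6.3 Splitting a sparse vector

**Lemma 9** *Let $f$ be supported on $S$, and let $\zeta>0$. There is a decomposition $f=f'+f''$ into vectors supported on $S$ such that*
$$\|Kf'\|_\infty\le\zeta,\qquad\|(I-K^*)Rf''\|_1\le\frac{\|f\|_R^2}{2\zeta},\qquad\|(I-K)f'\|_R\le2\|f\|_R .$$

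*Proof* **Step 1: a variational inequality.** Using (4), define the bilinear form
$$\beta(g,h)\triangleq\langle g,(I-K)h\rangle_R=\langle(I-K^*)Rg,h\rangle=s\langle g,BKh\rangle .$$
Let $\mathcal C$ be the compact convex set of vectors $h$ supported on $S$ with $\|Kh\|_\infty\le1$. A variational inequality with a continuous map on a compact convex set has a solution [5, Corollary 2.2.5]. Thus there is $f'\in\zeta\mathcal C$ such that $f''\triangleq f-f'$ satisfies $\beta(f'',h-f')\le0$ for all $h\in\zeta\mathcal C$.

Put $b=\beta(f'',f'')^{1/2}$. By (5), both $\|(I-K)f''\|_R$ and $\|(I-K^\dagger)f''\|_R$ are at most $b$. The second bound gives $\beta(f'',f)\le b\|f\|_R$. Hence
$$0\le\zeta\max_{h\in\mathcal C}\beta(f'',h)=\beta(f'',f')\le b\|f\|_R-b^2\le\tfrac14\|f\|_R^2 . \tag{9}$$
In particular $b\le\|f\|_R$, which yields the third inequality of the lemma.

**Step 2: the $L^1$-bound.** Write $H=H_S$. Let $\|\varphi\|_\infty\le1$ and put $w=K\varphi$, so that $\|w\|_\infty\le1$. The vectors $w-Hw$ and $\mathbf 1-H\mathbf 1$ vanish on $S$. Outside $S$ we have
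$$|(I+sN)(w-Hw)|=|\varphi|\le1\le(I+sN)(\mathbf 1-H\mathbf 1).$$
Principal submatrices of $I+sN$ have nonnegative inverses, so $|w-Hw|\le\mathbf 1-H\mathbf 1$. Since $B$ is a Z-matrix with $B\mathbf 1\ge0$, it follows that for $i\in S$,
$$|(B(w-Hw))_i|\le-(B(\mathbf 1-H\mathbf 1))_i\le(BH\mathbf 1)_i .$$
Choose $\varsigma\in\{\pm1\}^n$ with $\varsigma_if''_i=|f''_i|$ for all $i$. We have $|H\varsigma|\le H\mathbf 1$, with equality on $S$. The Z-property of $B$ thus gives $(BH\mathbf 1)_i\le\varsigma_i(BH\varsigma)_i$ for $i\in S$. Combining these inequalities,
$$\langle(I-K^*)Rf'',\varphi\rangle=s\langle f'',Bw\rangle\le s\langle f'',BHw\rangle+s\langle f'',BH\varsigma\rangle .$$
Both $Hw$ and $H\varsigma$ have the form $Kh$ with $h\in\mathcal C$. By (9), each term on the right is at most $\|f\|_R^2/(4\zeta)$. Maximizing over $\varphi$ completes the proof. □

**Proposition 10** *Let $\|f\|_0\le k$. For every $\zeta>0$ there is a decomposition*
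$$\Delta Rf=g+\sum c_{jl}Mh^{jl}+o$$
*such that*
$$\|g\|_1\le\frac{\|f\|_R^2}{2\zeta},\qquad\sum|c_{jl}|\le2k\zeta,\qquad\|o\|_2\le2\sqrt\delta\,\|f\|_R .$$

*Proof* The resolvent identities give
$$\Delta=K_{2s}^*(I-K^*)=\tfrac12(I+K_{2s}^*)(I-K^*)K^* . \tag{10}$$
Take $f'$ and $f''$ from Lemma 9, and put $v=(I-K_{\delta s})f'$. Then
$$\Delta Rf=\Delta Rf''+MKf'+\Delta Rv .$$
The first expression in (10) shows that $g\triangleq\Delta Rf''$ has the stated $L^1$-norm. Lemma 7 supplies the coefficients of the second term.

It remains to bound $o\triangleq\Delta Rv$. We have
$$v=\big(\delta I+(1-\delta)(I-K_{\delta s})\big)(I-K)f',\qquad Kv=\delta K_{\delta s}(I-K)f' .$$
By (5) and Lemma 9, $\|v\|_R\le2\|f\|_R$ and $\|Kv\|_R\le2\delta\|f\|_R$. We now use the second expression in (10), the fact that the spectrum of $R$ lies in $(0,1)$, and (5) for $K^\dagger$:
$$\|o\|_2^2\le\|K^*Rv\|_2^2=\|RK^\dagger v\|_2^2\le\|K^\dagger v\|_R^2\le\langle v,Kv\rangle_R\le4\delta\|f\|_R^2 .\qquad\square$$

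### 6.4 Proof of Theorem 6

Let $x=\operatorname{Diag}(u)f\ne0$ and $k=\|x\|_0=\|f\|_0$. By Proposition 3(c), we may work with $f$ and the norm $\|\cdot\|_T$.

**Step 1: decomposition in $\lambda$ and $s$.** By (6), $f=\sum_{\lambda\in\mathcal T}E_\lambda R_\lambda f$. Considering $z\le\lambda$ and $z\ge\lambda$ separately in (6) gives $z\,\pi_\lambda(z)^2(1+\lambda/z)^2\le16\lambda$. Also $z/(z+\lambda)\le z/\lambda$. Hence
$$\|E_\lambda v\|_T\le4\sqrt\lambda\,\|v\|_2\quad\text{for all }v,\qquad\sqrt\lambda\,\|f\|_{R_\lambda}\le\|f\|_T . \tag{11}$$

Fix $\lambda$, and put $s_0=\sqrt\delta/(2\Omega^2)$ and $s_1=2/\sqrt\delta$. The matrices $\Delta$ for $s\in\mathcal S$ sum to $K_{s_0}^*-K_{s_1}^*$. By Proposition 3(b), $\|N\|_2\le2\Omega^2$ and $\langle Nv,v\rangle\ge\frac12\|v\|_2^2$. Thus $\|I-K_{s_0}^*\|_2\le\sqrt\delta$ and $\|K_{s_1}^*\|_2\le\sqrt\delta$. Since $\|Rf\|_2\le\|f\|_R$, (11) gives
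$$\Big\|E_\lambda Rf-\sum_{s\in\mathcal S}E_\lambda\Delta Rf\Big\|_T\le8\sqrt\delta\,\|f\|_T . \tag{12}$$

**Step 2: decomposition along the ellipsoid.** Fix $s$ as well. By Lemma 8, the matrix $\Theta$ exists. The matrix $\Gamma$ is self-adjoint in $L^2(m)$. Its spectrum lies in $[1,3\omega]$, because $\Theta\succeq I$, $m\ge\mathbf 1$ and $\operatorname{tr}\Gamma\le3\omega$. By (7), for $\psi=Mh^{jl}$,
$$\langle\hat e^i,\Gamma\hat e^i\rangle=\Theta_{ii}\le3,\qquad\langle\psi,\Gamma^{-1}\psi\rangle=\psi^\top\Theta^{-1}\psi\le\alpha^2 .$$
Since $\pi_t^2\le\pi_t$, it follows from (6) that
$$\|\pi_t(\Gamma)\hat e^i\|_2\le\sqrt{6/t},\qquad\|\pi_t(\Gamma)Mh^{jl}\|_2\le\alpha\sqrt t . \tag{13}$$

Write $\Delta Rf=\sum_{t\in\mathcal T}\pi_t(\Gamma)\Delta Rf$. For each $t$ separately, apply Proposition 10 with $\zeta=\|f\|_R/\sqrt{k\alpha t}$. This gives
$$E_\lambda\pi_t(\Gamma)\Delta Rf=\sum_im_ig_i\,E_\lambda\pi_t(\Gamma)\hat e^i+\sum c_{jl}\,E_\lambda\pi_t(\Gamma)Mh^{jl}+E_\lambda\pi_t(\Gamma)o .$$
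After multiplication by $\operatorname{Diag}(u)$, the two sums are combinations of columns of $\Phi$. By (11) and (13), their total cost is at most
$$4\sqrt\lambda\left(\frac{\|f\|_R^2}{2\zeta}\sqrt{\frac6t}+2k\zeta\alpha\sqrt t\right)\le16\sqrt{k\alpha}\,\|f\|_T .$$
The last term has $T$-norm at most $8\sqrt\delta\,\|f\|_T$.

**Step 3: conclusion.** Put $L'=\lceil\log_2(\Omega/\varepsilon)\rceil$. By Remark 4, $L'\le CL$. The number of triples $(\lambda,s,t)$ is at most $CL'^2(L'+\ln C_1)$, with $C$ independent of $C_1$. Adding (12) and the errors of Step 2, the total error is at most
$$CL'^2(L'+\ln C_1)\sqrt\delta\,\|f\|_T\le\varepsilon\|f\|_T ,$$
provided that $C_1$ is large enough. With $C_1$ now fixed, $\alpha\le CL^8/\varepsilon^2$. The total cost is therefore at most
$$CL^3\sqrt{k\alpha}\,\|f\|_T\le CL^7\varepsilon^{-1}\sqrt k\,\|f\|_T .$$
Each triple contributes $O(n^2)$ columns, which bounds $J$.

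The solution set of (7) is bounded, has a polynomial-time separation oracle, and contains a ball of radius $1/2$. The ellipsoid method [9] finds a rational point in it in polynomial time. Apart from this and the linear program of Remark 4, each column is obtained by a bounded number of rational matrix operations. □

## 7 The weighted ℓ₁-problem

Let $\Phi$ be the dictionary of Theorem 6, and let $\theta(x)\triangleq x^\top Qx-2b^\top x$ be a loss whose linear term $b$ is unknown. Given an estimate $\hat b$ of $b$, solve the convex problem
$$\underset{c\in\mathbb R^J}{\textbf{minimize}}\quad\tfrac12\|\Phi c\|_Q^2-\hat b^\top\Phi c+\gamma\operatorname{cost}(c), \tag{14}$$
and put $\hat x\triangleq\Phi\hat c$ for a minimizer $\hat c$. We analyze $\hat x$ by the standard comparison argument for the Lasso, as in [13]. Suppose that
$$|(\hat b-b)^\top\phi^a|\le\gamma\|\phi^a\|_Q\quad\text{for all }a. \tag{15}$$
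Then $(\hat b-b)^\top\Phi(\hat c-c)\le\gamma\operatorname{cost}(\hat c)+\gamma\operatorname{cost}(c)$ for every $c$. The optimality of $\hat c$ therefore yields
$$\theta(\hat x)\le\theta(\Phi c)+4\gamma\operatorname{cost}(c)\quad\text{for all }c. \tag{16}$$
In both theorems below, $Q$, $\varepsilon$ and $L$ are as in Theorem 6, the matrix $Q$ is known, and $\eta\in(0,1)$. Neither estimator uses the sparsity level.

### 7.1 Fixed design

**Theorem 11** *Let $y=Vx^\circ+\xi$, where $V^\top V=Q$, $\|x^\circ\|_0\le k$ and $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Take $\hat b=V^\top y$ and $\gamma=\sigma\sqrt{2\ln(2J/\eta)}$. With probability at least $1-\eta$,*
$$\|V(\hat x-x^\circ)\|^2\le2\varepsilon^2\|Vx^\circ\|^2+C\,\sigma^2k\,\frac{L^{14}\ln(2J/\eta)}{\varepsilon^4}.$$

*Proof* Let $b=Qx^\circ$. Each $(\hat b-b)^\top\phi^a$ is centered Gaussian with variance $\sigma^2\|\phi^a\|_Q^2$, so (15) holds with probability at least $1-\eta$. Moreover, $\theta(x)-\theta(x^\circ)=\|x-x^\circ\|_Q^2$. Apply (16) with the vector $c$ that Definition 1 provides for $x^\circ$:
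$$\|\hat x-x^\circ\|_Q^2\le\varepsilon^2\|x^\circ\|_Q^2+4\gamma\Lambda\sqrt k\,\|x^\circ\|_Q\le2\varepsilon^2\|x^\circ\|_Q^2+4\gamma^2\Lambda^2k/\varepsilon^2 .\qquad\square$$

### 7.2 Random design

Let $(z,y)\in\mathbb R^n\times\mathbb R$ be centered and jointly Gaussian, with $\mathbb E\,zz^\top=Q$ and $\mathbb E\,y^2=\tau^2>0$. The regression of $y$ on $z$ is not assumed to be sparse. Write $\operatorname{risk}(x)\triangleq\mathbb E(y-z^\top x)^2$.

**Theorem 12** *Given $\nu$ independent samples $(z^i,y_i)$, take $\hat b=\nu^{-1}\sum_iy_iz^i$ and $\gamma=C_0\tau\sqrt{\ln(2J/\eta)/\nu}$, where $C_0$ is a suitable absolute constant. If $k\ge1$ and*
$$\nu\ge C\,k\,\frac{L^{14}\ln(2J/\eta)}{\varepsilon^4},$$
*then with probability at least $1-\eta$,*
$$\operatorname{risk}(\hat x)\le\min_{\|x\|_0\le k}\operatorname{risk}(x)+4\varepsilon\tau^2 .$$

*Proof* Let $b=\mathbb E\,yz$, so that $\operatorname{risk}(x)=\tau^2+\theta(x)$. The product $y\,z^\top\phi^a$ has subexponential norm at most $C\tau\|\phi^a\|_Q$. Since $\nu\ge\ln(2J/\eta)$, Bernstein's inequality [24, Sect. 2.8] and a union bound give (15) with probability at least $1-\eta$.

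Let $x^\circ$ be a best $k$-sparse predictor. Then $z^\top x^\circ$ is an orthogonal projection of $y$, so $\|x^\circ\|_Q\le\tau$ and $\operatorname{risk}(x^\circ)\le\tau^2$. For the vector $c$ that Definition 1 provides for $x^\circ$,
$$\operatorname{risk}(\Phi c)\le\big(\operatorname{risk}(x^\circ)^{1/2}+\varepsilon\tau\big)^2\le\operatorname{risk}(x^\circ)+3\varepsilon\tau^2 .$$
The assumption on $\nu$ gives $4\gamma\operatorname{cost}(c)\le4\gamma\Lambda\sqrt k\,\tau\le\varepsilon\tau^2$. The conclusion follows from (16). □

The proof is unchanged if $\tau$ is replaced in $\gamma$ by an upper bound within a constant factor, which can be obtained from the sample variance of $y$. At least on the order of $k$ samples are needed even when $Q=I$. Thus, for each fixed small $\varepsilon$, the sample size in Theorem 12 is optimal up to powers of $\log(n\kappa(Q))$. Whether the fast rate of best subset selection can be attained in polynomial time on the whole hidden Z class remains open.
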